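\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\A}{\mathtt A}
\newcommand{\B}{\mathtt B}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\begin{document}
\title{From Well-Mixed to Networked Best-Response Dynamics: Fluctuations Can Persist for Exponentially Long on Random Regular Networks of Large Fixed Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coordinators adopt an action when it is common, and anticoordinators when it is rare. In a well-mixed population of the two types, the mean dynamics equilibrate and the fluctuations of the finite population vanish as it grows. Whether $k$-regular networks behave in the same way has been left open. We show that equilibration can fail even when the undirected network is uniformly random and the types are assigned independently. For every sufficiently large fixed $k$, we construct a distribution of types and a random initial state for which the population proportion of one action oscillates for a time exponential in the population size $N$. The amplitude is of order $k^{-1/2}$ and does not depend on $N$. In the limit $N\to\infty$ the oscillation never stops, and this limit is shared by all $k$-regular networks of growing girth. The mean-field equation of the population is scalar and cannot oscillate. The oscillation is instead driven by the echo of each agent's past actions, returned to her by her neighbors. The invariant measures of the finite chain, which describe still longer times, are not determined here.
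\end{abstract}

\section{Introduction}
Many repeated choices between two options depend on what acquaintances do. \emph{Coordinators} take an option once enough of their acquaintances have taken it, and \emph{anticoordinators} abandon it at that point. On an undirected network, asynchronous best responses equilibrate when all agents are of one kind \cite{rrc}. A mixture may fluctuate forever \cite{roohi}. Structural conditions for its convergence are given in \cite{arditti}, while in broad classes of large random networks small subgraphs rule out exact equilibria \cite{pei}.

The absence of an exact equilibrium need not be visible at the population level. Aghaeeyan and Ramazi \cite{ar} proved, under a nondegeneracy assumption, that the mean dynamics of a well-mixed population always equilibrate. They deduced that the invariant measures of the finite population concentrate near the equilibria. They asked whether a similar result holds on structured populations such as $k$-regular networks, and pointed to the approach of \cite{ravazzi}.

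That approach suggests a positive answer when types are assigned at random. On a \emph{directed} random network with independent types, the proportion of players of each strategy obeys a scalar autonomous equation \cite[Remark 3]{ravazzi}, and therefore converges. Known collective oscillations of conformists and nonconformists use further ingredients, such as delays \cite{touboul} or group-dependent interaction strengths \cite{collet}, and are already present in the mean-field equations. The oscillations simulated on random regular graphs in \cite[Sec.~7.5]{szabo} use three cyclically dominating strategies.

Can an undirected network, with no planted structure, make a binary population oscillate as a whole? We prove that it can. The mechanism is the \emph{echo}, or Onsager reaction \cite{tap}: an agent influences her neighbors and later observes the result.

Our starting point is the dynamic cavity method of Kanoria and Montanari \cite{km}. They described synchronous majority dynamics on a tree by a Gaussian field plus a delayed self-interaction, for a fixed number of steps from independent initial opinions as $k\to\infty$; see \cite{dandi} for a recent development of the method. A fixed horizon does not suffice here, because $k$ must stay fixed while time grows. We prove an approximation that \emph{forgets its initial condition}, and so can be restarted from the states that the process actually reaches.

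The contribution is threefold.
\emph{i)} For a specific population and large $k$, we derive a scalar equation with memory for the population proportion. It is valid from any initial state, after a transient, as long as the proportion stays in a prescribed range and enough agents are dissatisfied--\textbf{Proposition~\ref{p:memory}}.
\emph{ii)} We show that this equation oscillates, even under persistent small errors--\textbf{Proposition~\ref{p:osc}}.
\emph{iii)} For every large fixed $k$ and a suitable random initial state, we conclude that the population oscillates with an amplitude independent of $N$. It does so for a time $e^{cN}$ on random $k$-regular networks, and forever in the infinite-population limit--\textbf{Theorem~\ref{t:main}} and \textbf{Corollary~\ref{c:girth}}.

The equilibration theorem of \cite{ar} is thus false on $k$-regular networks. The population and the initial state are constructed for this purpose, and we do not treat the limit $t\to\infty$ at fixed $N$.

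\subsection*{Notations}
For functions on a finite set $V$, let $\av{\phi}=|V|^{-1}\sum_u\phi_u$ and $\|\phi\|^2=\av{\phi^2}$. For random variables, $|X|_2^2=\E X^2$ and $\|\phi\|^2=\av{\E\phi^2}$. The variable $Z$ is standard normal, with distribution function $\Phi$. We abbreviate
\[
[\phi]_t=\int_0^te^{-(t-s)}\phi(s)\,ds .
\]
The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants.

\section{Problem Formulation}
The agents are the $N$ vertices of an undirected $k$-regular graph on $V$. Agent $u$ plays $\A$ ($\sigma_u=1$) or $\B$ ($\sigma_u=-1$). She is a coordinator ($\eps_u=1$) or an anticoordinator ($\eps_u=-1$), and has threshold
\[
\tau_u=\frac12+\frac{\theta_u}{2\sqrt k}.
\]
The pair $(\eps_u,\theta_u)$ is her \emph{type}. An active coordinator chooses $\A$ if the proportion of $\A$-players among her neighbors exceeds $\tau_u$, and $\B$ otherwise. An active anticoordinator does the opposite. Ties will have probability zero. Define
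\[
(J\phi)_u=k^{-1/2}\sum_{v\sim u}\phi_v,\qquad J_0\phi=J(\phi-\av\phi),\qquad h=J\sigma .
\]

\begin{definition}
In the \textbf{discrete network dynamics}, every agent has an independent Poisson clock of rate one. When the clock of $u$ rings,
\begin{equation}\label{e:rule}
\sigma_u\leftarrow\eps_u\sgn(h_u-\theta_u).
\end{equation}
The population proportion of $\A$-players is $x^N(t)$, and $z^N=\av h=\sqrt k\,(2x^N-1)$.
\end{definition}

The successive states are those obtained by activating one uniformly chosen agent at a time, as in \cite{ar}. There are on average $N$ activations per unit of time.

\begin{definition}\label{d:pop}
Let $L>0$, let $\nu$ be continuous on $[-2L,2L]$ with integral zero, and let $0<\alpha\le1/10$ satisfy $\alpha\max|\nu|\le1$. In the \textbf{$(L,\nu,\alpha)$-population}, the types are independent of each other and of the network, $\theta_u$ is uniform on $[-2L,2L]$, and
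\[
\E[\eps_u\mid\theta_u]=\alpha\nu(\theta_u).
\]
In the \textbf{prepared start}, the initial strategies are conditionally independent with means
\[
m^*_u=\alpha\sin\big((J\eps)_u\big).
\]
\end{definition}

On average, half of the agents are coordinators. The prepared start consists of nearly fair coin tosses, each slightly tilted by the types of the neighbors. We take $k>4L^2$, so all thresholds lie in $(0,1)$. Only $\lceil k\tau_u\rceil$ affects the rule, so there are in effect at most $2k$ subpopulations.

\begin{remark}
If the agents observed the whole population, or a fresh sample of $k$ agents at each activation, the mean dynamics would be $\dot x=\phi(x)-x$ with $\phi$ Lipschitz. Every solution of such an equation is monotone and converges.
\end{remark}

Does $x^N$ also settle, up to an error that vanishes as $N\to\infty$, when the network is a fixed random $k$-regular graph?

\section{Background}
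A random $k$-regular graph is drawn uniformly from the simple $k$-regular graphs on $V$, with $k\ge3$ fixed and $Nk$ even. With independent types, it \emph{converges locally} in probability to the $k$-regular tree with independent types. That is, the empirical distribution of typed balls of each fixed radius converges. We also use two published estimates.

\begin{fact}[\cite{friedman}]\label{f:friedman}
With probability tending to one, all adjacency eigenvalues but the largest have modulus at most $2\sqrt{k-1}+1$.
\end{fact}

\begin{fact}[{\cite[Prop.~2.3(c), Remark 2.2]{cgj}}]\label{f:cgj}
Let $Q$ be symmetric with entries in $[0,a]$. Put $X=\sum_{u,v}Q_{uv}1\{u\sim v\}$ and $s^2=\sum_{u,v}Q_{uv}^2\Pb(u\sim v)$. For $N\ge2k+3$ and $t>0$,
\[
\Pb\Big(|X-\E X|\ge\tfrac{k+1}{N-k-2}\,\E X+t\Big)\le2\exp\Big(-\frac{t^2}{24(s^2+at)}\Big).
\]
\end{fact}

\section{The Link to the Continuous-Time Dynamics}
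From now on, $L$ exceeds a sufficiently large absolute constant. All proofs are collected in the appendix.

\begin{definition}
A sequence of typed $k$-regular graphs without ties is \textbf{admissible} if
\begin{itemize}
\item[(A1)] it converges locally to the tree with independent types as in Definition~\ref{d:pop};
\item[(A2)] $\|J_0\phi\|\le3\|\phi\|$ for all $\phi$;
\item[(A3)] $|\av{\psi J_0\phi}|\le L^{-1/5}$ whenever each of $\phi,\psi$ has norm at most $1$, is bounded by $k^{1/4}$, and is supported on at most $L^{-1/2}N$ vertices.
\end{itemize}
\end{definition}

\begin{lemma}\label{l:adm}
A random $k$-regular graph satisfies (A2) and (A3) with probability tending to one.
\end{lemma}

The role of the mean dynamics is played by a process on a tree.

\begin{definition}
Fix a typed graph and a \textbf{start}, which is either the prepared start ($\iota=0$) or any state in $\{\pm1\}^V$ ($\iota=1$). Lift the types and the initial means to the universal cover, which is the $k$-regular tree. The \textbf{tree dynamics} run \eqref{e:rule} on the cover, with independent clocks and independent initial strategies.
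\end{definition}

Expectations in the tree dynamics agree at all lifts of a vertex, so they are functions on $V$. Let $U_\pm=\pm[L/4,L/2]$. For $U\in\{U_+,U_-\}$ and $\omega=\pm1$, put
\[
m=\E\sigma,\qquad z=\sqrt k\,\av m,\qquad \mathcal B=\av{\eps\,\E\sgn(h-\theta)},\qquad q_{U,\omega}=\av{\Pb(\theta\in U,\ \eps\sigma=\omega)} .
\]
These satisfy the exact equations
\begin{equation}\label{e:exact}
\dot z=-z+\sqrt k\,\mathcal B,\qquad
\dot q_{U,\omega}=-q_{U,\omega}+\av{\Pb(\theta\in U,\ \sgn(h-\theta)=\omega)} .
\end{equation}
Let $q^N_{U,\omega}$ be the corresponding empirical proportion in the finite network.

\begin{lemma}\label{l:link}
For all $k$ and $T,\delta>0$ there is $c>0$ such that the following holds along every admissible sequence, for all large $N$ and every start. With probability at least $1-e^{-cN}$,
\[
|z^N-z|\le\delta\quad\text{and}\quad|q^N_{U,\omega}-q_{U,\omega}|\le\delta\qquad\text{on }[0,T+1]\text{, for all }U,\omega .
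\]
Moreover, the tree dynamics satisfy $\|h(t)-z(t)\|\le4$ on $[0,T+1]$.
\end{lemma}

\section{The Analysis of the Continuous-Time Dynamics}
\subsection{Intuition}
Suppose that anticoordinators slightly outnumber coordinators among the agents who are close to their thresholds. The neighbors of $u$ then move, on balance, against her past actions. Suppose also that $z$ has recently risen to about $\theta_u$.

If $u$ is a coordinator, she used to play $\B$, so the echo raises $h_u$ and favors $\A$. If she is an anticoordinator, she used to play $\A$, so the echo lowers $h_u$ and again favors $\A$. The two kinds of agents nearly cancel in the mean field, but their echoes add up. The resulting force repels $z$ from its past positions.

We confine $z$ between two steep walls, with a weak pull toward the center. The memory of one wall presses $z$ against the other. When that memory fades, the pull releases $z$, and the memory of the wall just left drives it back across.

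\subsection{The population}
Set $\gamma=e^{-11}$. Fix an odd, continuously differentiable function $F$ such that
\begin{equation}\label{e:F}
\begin{gathered}
-2L\le F'\le L^{1/2},\qquad F'=-2L\ \text{ on }[L+L^{-2},\infty),\qquad F(L)=-\gamma,\\
|F|\le6\gamma\ \text{ on }[0,L],\qquad F=-6\gamma\ \text{ on }[L/2,L-L^{-1/2}],\qquad F\le-\gamma\ \text{ on }[L/2,\infty).
\end{gathered}
\end{equation}
Such a function exists for large $L$. Let $S=\max\{0,-F'/(2L)\}$. It takes values in $[0,1]$ and equals one on the walls $|z|\ge L+L^{-2}$.

\begin{lemma}\label{l:nu}
There is a continuous $\nu$ with integral zero such that
\[
f(z)=\frac1{4L}\int_{-2L}^{2L}\nu(\theta)\,\E\sgn(z+Z-\theta)\,d\theta
\]
satisfies $|f-F/(2L)|+|f'-F'/(2L)|\le L^{-2}$ on $[-L-2,L+2]$.
\end{lemma}

We fix this $\nu$. Constants that depend only on $L$, $F$ and $\nu$ are denoted by $\Lambda$.

\subsection{The abstract dynamics with memory}
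Put $c_0=e^{-46}$ and $c_1=c_0/24$. Given a path $z$ and a function $\varsigma$ with
\begin{equation}\label{e:vs}
c_1\min\{1,t-s\}\le\varsigma(s,t)^2\le8,
\end{equation}
define
\begin{gather}
R(s,t)=\int_s^tS(z(s'))\,ds',\qquad \chi(s,t)=2\Phi\Big(\frac{z(t)-z(s)}{\varsigma(s,t)}\Big)-1,\nonumber\\
\mathcal D(t)=F(z(t))+e^{-t-1/2}+\int_0^te^{-(t-s)}R(s,t)\chi(s,t)\,ds .\label{e:drift}
\end{gather}
The three terms are the mean field, the push supplied by the prepared start, and the echo.

Below, $o(1)$ denotes a quantity whose upper limit in modulus as $N\to\infty$ tends to zero as $k\to\infty$, with $L,\alpha,T$ fixed. It is uniform over starts, times in $[0,T+1]$, and admissible sequences.

\begin{prop}\label{p:memory}
There is $\Lambda$ such that the following holds for $\alpha\le1/\Lambda$ and every $T$. Consider the tree dynamics along an admissible sequence. Suppose that $t_*\le T+1$ and
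\begin{equation}\label{e:H}
|z|\le L+2\quad\text{and}\quad\min_{U,\omega}q_{U,\omega}\ge c_0\qquad\text{on }[0,t_*].
\end{equation}
Then, for some $\varsigma$ satisfying \eqref{e:vs} and all $t\le t_*$,
\[
\Big|\frac{2L}{\alpha}\mathcal B(t)-\mathcal D(t)\Big|\le L^{-1/6}+\Lambda\big(\alpha^{1/2}+\iota\alpha^{-1}e^{-t/4}\big)+o(1).
\]
\end{prop}

The constant $\Lambda$ does not depend on $T$. An arbitrary initial state, however correlated with the network and the types, costs only the decaying term that contains $\iota$.

\subsection{Oscillation of the abstract dynamics}
\begin{prop}\label{p:osc}
Let $\eta=L^{-1/7}$ and $M\ge L^2$. Let $z$ be right-continuous with left limits on $[0,t_*)$, with $|z|\le L+1$ and $|z(0)|\le L^{-3}$. Suppose that, for some $\varsigma$ satisfying \eqref{e:vs} and some function $\mathcal E$ with $|\mathcal E|\le\eta$,
\begin{equation}\label{e:pert}
\Big|z(t)-z(s)-M\int_s^t(\mathcal D+\mathcal E)\Big|\le L^{-3}\qquad\text{whenever }0<t-s\le1 .
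\end{equation}
Then $|z|\le L+3/L$. Moreover, there are times $0=t_0<t_1<\cdots$ with $2\le t_{j+1}-t_j\le18$ such that, before $t_*$,
\[
(-1)^jz\ge L\ \text{ on }[t_j+\eta,t_j+2],\qquad(-1)^jz\ge L-2L^{-1/2}\ \text{ on }[t_j+\eta,t_{j+1}).
\]
\end{prop}

Thus $z$ is close to a square wave between $-L$ and $L$.

\section{The Asymptotic Behavior of the Discrete Network Dynamics}
We can now state the main result.

\begin{theorem}\label{t:main}
For every sufficiently large $L$ there are $\nu$, $\alpha$ and $k_0$ such that, for every fixed $k\ge k_0$, the following holds with some $c>0$. Place the $(L,\nu,\alpha)$-population on a random $k$-regular network. With probability tending to one as $N\to\infty$, the network and the types have this property: from the prepared start, with probability at least $1-e^{-cN}$, every time interval of length $40$ in $[0,e^{cN}]$ contains a unit interval on which
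\[
x^N\ge\frac12+\frac{L}{2\sqrt k}
\]
and a unit interval on which
\[
x^N\le\frac12-\frac{L}{2\sqrt k}.
\]
\end{theorem}

The amplitude is small when $k$ is large, but it does not decrease with $N$. The excursions are also not rare events, since each side is occupied for a fixed fraction of the time.

\begin{cor}\label{c:girth}
Take the population, degree and start of Theorem~\ref{t:main}, on any sequence of $k$-regular networks whose girth tends to infinity. Then $x^N(t)$ converges in probability to a deterministic function $x(t)$ that does not depend on the sequence. On every interval of length $40$ in $[0,\infty)$,
\[
\max x-\min x\ge L/\sqrt k .
\]
In particular, the infinite-population dynamics do not equilibrate.
\end{cor}

\section{Concluding Remarks}
In a well-mixed population, the proportion of $\A$-players is a one-dimensional state, which forces it to settle. An undirected network of fixed degree gives that proportion a memory, even when the network and the types are completely random. We showed that this memory can sustain a collective oscillation among agents who revise at equal rates, without delays or mistakes.

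Three questions remain. The constants in the construction are very large, and we do not know the smallest degree that permits oscillation. We do not know whether a start that is independent of the network can produce one. Finally, the finite chain might eventually leave the oscillating regime through an exponentially rare event. If it does, its invariant measures fail to describe what is observed, from the prepared start, at all times up to $e^{cN}$.

\begin{thebibliography}{99}
\bibitem{rrc} P. Ramazi, J. Riehl, and M. Cao, ``Networks of conforming or nonconforming individuals tend to reach satisfactory decisions,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 113, 2016.
\bibitem{roohi} P. Ramazi and M. H. Roohi, ``Characterizing oscillations in heterogeneous populations of coordinators and anticoordinators,'' arXiv:2202.00223.
\bibitem{arditti} L. Arditti, G. Como, F. Fagnani, and M. Vanelli, ``Equilibria and learning dynamics in mixed network coordination/anti-coordination games,'' arXiv:2109.12692.
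\bibitem{pei} S. Pei, W. Cao, and B. Zhang, ``Equilibria in heterogeneous multi-strategy network games,'' arXiv:2607.10997.
\bibitem{ar} A. Aghaeeyan and P. Ramazi, ``From discrete to continuous binary best-response dynamics: Discrete fluctuations almost surely vanish with population size,'' arXiv:2311.01995.
\bibitem{ravazzi} C. Ravazzi, G. Como, M. Garetto, E. Leonardi, and A. Tarable, ``Asynchronous semi-anonymous dynamics over large-scale networks,'' arXiv:2102.03840.
\bibitem{touboul} J. Touboul, ``The hipster effect: When anti-conformists all look the same,'' \emph{Discrete Contin. Dyn. Syst. B}, vol. 24, 2019.
\bibitem{collet} F. Collet, M. Formentin, and D. Tovazzi, ``Rhythmic behavior in a two-population mean-field Ising model,'' \emph{Phys. Rev. E}, vol. 94, 2016.
\bibitem{szabo} G. Szab\'o and G. F\'ath, ``Evolutionary games on graphs,'' \emph{Phys. Rep.}, vol. 446, pp. 97--216, 2007.
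\bibitem{tap} D. J. Thouless, P. W. Anderson, and R. G. Palmer, ``Solution of `Solvable model of a spin glass','' \emph{Philos. Mag.}, vol. 35, 1977.
\bibitem{km} Y. Kanoria and A. Montanari, ``Majority dynamics on trees and the dynamic cavity method,'' \emph{Ann. Appl. Probab.}, vol. 21, pp. 1694--1748, 2011.
\bibitem{dandi} Y. Dandi, D. Gamarnik, F. Pernice, and L. Zdeborov\'a, ``Rigorous asymptotics for first-order algorithms through the dynamical cavity method,'' arXiv:2603.14573.
\bibitem{friedman} J. Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol. 195, 2008.
\bibitem{cgj} N. Cook, L. Goldstein, and T. Johnson, ``Size biased couplings and the spectral gap for random regular graphs,'' \emph{Ann. Probab.}, vol. 46, 2018; arXiv:1510.06013.
\bibitem{fks} J. Friedman, J. Kahn, and E. Szemer\'edi, ``On the second eigenvalue of random regular graphs,'' in \emph{Proc. ACM STOC}, 1989.
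\bibitem{bm} M. Bayati and A. Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\end{thebibliography}

\section*{Appendix: Proofs}
\subsection{Proof of Lemma~\ref{l:adm}}
Fact~\ref{f:friedman} gives (A2). For (A3) we use the net argument of Kahn and Szemer\'edi \cite{fks}.

Let $\phi,\psi\ge0$ satisfy the conditions in (A3). Apply Fact~\ref{f:cgj} to $Q=(\phi\psi^\top+\psi\phi^\top)/2$, with $a=\sqrt k$, $s^2\le2kN$ and $t=b\sqrt kN$, where $b=L^{-1/5}/10$. Since $X/(\sqrt kN)=\av{\psi J\phi}$ has mean $\sqrt k\av\psi\av\phi+O_k(1/N)$, we get $|\av{\psi J_0\phi}|\le b+O_k(1/N)$ except with probability $2e^{-b^2N/72}$. For signed functions, splitting into positive and negative parts gives the bound $5b$ except with probability $8e^{-b^2N/72}$.

For a fixed support of size $n=\lfloor L^{-1/2}N\rfloor$, the permitted functions form a symmetric convex body. In its own norm this body has a $1/4$-net of at most $9^n$ points. The supremum of a bilinear form over two such bodies is at most twice its maximum over the nets. There are at most $\big(\binom Nn9^n\big)^2\le\exp(CNL^{-1/2}\log L)$ pairs of net points. Since $b^2=L^{-2/5}/100$, a union bound proves (A3) for large $L$. \qed

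\subsection{Proof of Lemma~\ref{l:link}}
Information travels a distance $n$ to $u$ by time $T+1$ only along a path of $n$ chronologically ordered rings. This has probability at most $(k(T+1))^n/n!$. By (A1), almost all balls of fixed radius are trees. Hence $\E z^N-z$ and $\E q^N_{U,\omega}-q_{U,\omega}$ tend to zero, uniformly in time and in the start. The same is true of the difference between the two values of $\av{\E h^2}$.

Two runs that use the same clocks and initially differ at one vertex differ at time $t$ at no more than $e^{kt}$ vertices on average. Changing one strategy therefore changes the conditional expectation of $z^N(t)$ or $q^N_{U,\omega}(t)$ by $O_{k,T}(1/N)$. Reveal the $N$ independent initial strategies, and then the rings, which arrive at total rate $N$. The resulting martingale has increments $O_{k,T}(1/N)$ and predictable quadratic variation $O_{k,T}(1/N)$. The exponential martingale inequality gives concentration at each $t$, with exponentially small failure probability.

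This extends to all $t$ by a fine fixed grid, because the numbers of rings between grid points also concentrate exponentially. Finally, (A2) gives $\av{h^2}-(z^N)^2\le9$ in every state of the finite network. Taking expectations yields the last claim. \qed

\subsection{Proof of Lemma~\ref{l:nu}}
It suffices to show that the attainable $f$ are dense in $C^1[-L-2,L+2]$. Let $\ell$ be a continuous linear functional that annihilates them. Then $\theta\mapsto\ell(\Phi(\cdot-\theta))$ is orthogonal to every continuous $\nu$ with integral zero, so it is constant on $[-2L,2L]$. It is real analytic and tends to zero as $\theta\to\infty$, so it vanishes identically.

Differentiating in $\theta$, the convolution of the compactly supported distribution $\ell$ with the Gaussian density is zero. Taking Fourier transforms gives $\ell=0$. The Hahn--Banach theorem completes the proof. \qed

\subsection{Proof of Proposition~\ref{p:memory}}
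We work in the tree dynamics on $[0,t_*]$, with history $\mathcal F_s$ up to time $s$. The types are fixed. The constant $C_T$ may depend on $L,\alpha,T$, but not on $k$ or $N$. An $o(1)$ attached to a vertex is meant in the norm $\|\cdot\|$. By (A2), for bounded $\phi$,
\begin{equation}\label{e:mix}
\frac1k\sum_{v\sim u}\phi_v=\av\phi+k^{-1/2}(J_0\phi)_u=\av\phi+o(1).
\end{equation}

Steps 1--3 construct a field $\hat h$ that contains no echo. Steps 4--6 identify $h-\hat h$. Step 7 computes its effect on $\mathcal B$.

\medskip\noindent\textit{Step 1: Cutting an edge.}
For $u\sim v$, the \emph{branch} of $v$ is its component after the edge $uv$ is deleted. Following \cite{km}, let $\sigma^\xi_{v\to u}$ be the path of $v$ when $u$ is forced to follow a given $\pm1$-valued path $\xi$. Substituting $\xi=\sigma_u$ gives $\sigma_v$. Write $\sigma_{v\to u}$ for the case $\xi\equiv1$.

Let $P_{v\to u}$ be the event that the evolution of the branch on $[0,t_*]$ depends on $\xi$. It is determined by the clocks and initial strategies of the branch, so $P_{v\to u}$ and $P_{u\to v}$ are independent. Let $p_v$ be the probability that $|h_v-\theta_v|\le2/\sqrt k$ at some ring of $v$ in $[0,t_*]$. If no such near-tie occurs, induction over the rings of $v$ shows that $\xi$ is irrelevant. Hence $\Pb(P_{v\to u})\le p_v$. We claim that
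\begin{equation}\label{e:p}
\av p\le C_T/\sqrt k .
\end{equation}

Assume first that $\av p\le c_0/20$, and let $0<s-s'\le1$. For $t\in(s',s)$, let $\omega$ be the sign of $z(t)$, with $\omega=1$ if $z(t)=0$, and put
\[
\pi_v(t)=\Big(e^{-1}\Pb\big(\theta_v\in U_{-\omega},\ \eps_v\sigma_v(s')=-\omega\big)-\Pb\big(|h_v(t)-z(t)|\ge L/5\big)-p_v\Big)^+ .
\]
The set $U_{-\omega}$ is at distance at least $L/4$ from $z(t)$. So, for every $\xi$, with probability at least $\pi_v(t)$ agent $v$ has not rung in $(s',t)$ and would switch at time $t$. It follows that
\[
\Pb\big(\sigma^\xi_{v\to u}(s)\ne\sigma^\xi_{v\to u}(s')\big)\ge e^{-1}\int_{s'}^s\pi_v(t)\,dt .
\]
Given $\mathcal F_{s'}$, the probability $\rho$ of this change is at most $1-e^{-1}$, so the conditional variance $4\rho(1-\rho)$ is at least $\rho$. By \eqref{e:H} and Lemma~\ref{l:link}, $\av{\pi(t)}\ge c_0/e-400L^{-2}-c_0/20\ge c_0/4$. By \eqref{e:mix} and Chebyshev's inequality, all but a fraction $C/k$ of the vertices $u$ satisfy
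\begin{equation}\label{e:noise}
\frac1k\sum_{v\sim u}\E\Var\big(\sigma^\xi_{v\to u}(s)\mid\mathcal F_{s'}\big)\ge c_1\min\{1,s-s'\}\qquad\text{for all }\xi .
\end{equation}
The exceptional set depends on $(s',s)$. The case $s-s'>1$ follows because conditioning on less increases the mean conditional variance. The same argument, applied to $\sigma_v$ itself, gives
\begin{equation}\label{e:noise2}
\av{\E\Var(\sigma(s)\mid\mathcal F_{s'})}\ge c_1\min\{1,s-s'\}.
\end{equation}

Now condition on the clock of $u$, with $n$ rings in $[0,t_*]$. Take a ring at $s$, and let $s'$ be the largest of $0$, $s-1$ and the preceding ring. Given $\mathcal F_{s'}$, the path of $u$ on $[0,s)$ is known and her neighbors' strategies at time $s$ are independent. By the Berry--Esseen inequality, a near-tie has conditional probability at most $CW^{-1/2}$, where $W$ is the sum of their conditional variances.

There are at most $2^{n+1}$ candidates for the path of $u$. For each fixed candidate, $W$ is a sum of independent $[0,1]$-valued variables, so $\Pb(W<\E W/2)\le\min\{1,4/\E W\}\le2(\E W)^{-1/2}$. Unless $u$ is exceptional in \eqref{e:noise}, the near-tie therefore has probability at most $C2^n(k(s-s'))^{-1/2}$. Summing over the rings and averaging over $u$ and her clock gives \eqref{e:p}.

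As a function of $t_*$, the quantity $\av p$ is continuous and vanishes at zero. For large $k$ it can therefore never reach $c_0/20$, which removes the initial assumption. By (A2) and $\|p\|^2\le\av p$, we also have
\begin{equation}\label{e:Jp}
Jp=\sqrt k\,\av p+o(1),\qquad\av{p\,Jp}=o(1).
\end{equation}

\medskip\noindent\textit{Step 2: The randomness of the clocks.}
Define $g$ and $b$ by
\begin{equation}\label{e:dec}
g_u=k^{-1/2}\sum_{v\sim u}(\sigma_{v\to u}-\E\sigma_{v\to u}),\qquad h=z+J_0m+g+b .
\end{equation}
Both have mean zero. The process $g_u$ is a normalized sum of independent bounded terms, and it is independent of the clock and initial strategy of $u$. By \eqref{e:mix} and \eqref{e:p}, its covariance is $\av{\Cov(\sigma(s),\sigma(t))}+o(1)$.

The remainder $b_u(t)$ is nearly a function of the path of $u$ on $[0,t)$. Indeed, let
\[
\beta_u(t)=k^{-1/2}\sum_{v\sim u}\big(\E\sigma^\xi_{v\to u}(t)-m_v(t)\big)\Big|_{\xi=\sigma_u}.
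\]
This function is bounded by $2(Jp)_u$, whatever the path. The difference $b_u-\beta_u$ is the centered version of $k^{-1/2}\sum_v(\sigma^\xi_{v\to u}-\sigma_{v\to u})$, evaluated at $\xi=\sigma_u$. For each of the $2^{n+1}$ candidate paths, this sum has variance at most $4k^{-1}\sum_{v\sim u}p_v$. Hence $b=\beta+o(1)$.

Let $\varrho(t)=1-\av{m(t)^2}$. We have $\varrho(t)\ge c_1$ for $t\ge\iota$. For $t\ge1$ this follows from \eqref{e:noise2}. For $\iota=0$ and $t\le1$, it holds because a nearly fair initial strategy survives with probability at least $1/e$. Put
\[
\Psi_t(y)=\E\sgn\big(y+\max\{\varrho(t),c_1\}^{1/2}Z\big).
\]
The first three derivatives of $\Psi_t$ are bounded by an absolute constant.

\medskip\noindent\textit{Step 3: The randomness of the types.}
We approximate $m$ using the message expansion familiar from \cite{tap,bm}. Treat $z$ and $\varrho$ as given functions. On the tree with independent types, whose expectation we write as $\mathbf E$, solve
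\begin{gather*}
\mu_{v\to u}(t)=\alpha e^{-t}\sin G^0_{v\to u}+\big[\eps_v\Psi(z+G_{v\to u}-\theta_v)\big]_t,\qquad\bar\mu=\mathbf E\mu_{v\to u},\\
G^0_{v\to u}=k^{-1/2}\sum_{i\sim v,\,i\ne u}\eps_i,\qquad G_{v\to u}=k^{-1/2}\sum_{i\sim v,\,i\ne u}(\mu_{i\to v}-\bar\mu).
\end{gather*}
Picard iteration converges in mean square, because the summands are independent and centered. Each $\mu_{v\to u}$ depends only on the types in the branch of $v$. Define $G_u$ and $\hat m_u$ by the same formulas as $G_{u\to v}$ and $\mu_{u\to v}$, but using all $k$ neighbors. Then $G_u$ is independent of the type of $u$. Consequently
\[
\kappa(t)=\mathbf E\big[\eps_u\Psi_t'(z(t)+G_u(t)-\theta_u)\big]\qquad\text{satisfies}\qquad|\kappa|+|\bar\mu|\le\Lambda\alpha .
\]

Since $\mu_{u\to v}=\hat m_u+O(k^{-1/2})$, Taylor's formula gives
\[
\hat m_v(t)-\mu_{v\to u}(t)=k^{-1/2}\Big(\alpha e^{-t}\eps_u\cos G^0_{v\to u}+\big[\eps_v\Psi'(z+G_{v\to u}-\theta_v)(\hat m_u-\bar\mu)\big]_t\Big)+O(1/k).
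\]
Multiply by $k^{-1/2}$ and sum over $v\sim u$. Apply the law of large numbers to the independent branches, use $\E\cos Z=e^{-1/2}$, and subtract the mean. Since $\mathbf E\eps=0$, the result is
\begin{equation}\label{e:tap}
J_0\hat m(t)=G(t)+\alpha e^{-t-1/2}\eps+[\kappa(\hat m-\bar\mu)]_t+o(1).
\end{equation}

We now evaluate $G$ and $\hat m$ on our typed cover, keeping the same $\bar\mu$. With $\bar\mu$ fixed, the message equations are Lipschitz in the supremum norm with constant $C\sqrt k$. Their solutions are thus uniform limits of continuous functions of finite typed balls. They also depend continuously on $(z,\varrho,\bar\mu)$, which for fixed $k$ ranges over a bounded equi-Lipschitz family. By (A1), averages over $V$ of continuous local functions of these quantities converge to their $\mathbf E$-expectations, uniformly over this family. In particular, \eqref{e:tap} holds on $V$.

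Define
\[
\hat h=z+G+g,\qquad w_u(t)=\frac1{1+|z(t)+G_u(t)-\theta_u|}.
\]
Under $\mathbf E$, the threshold is uniform and independent of $G_u$. For large $N$, therefore,
\begin{equation}\label{e:w}
\av{w(t)}\le\lambda^2:=CL^{-1}\log L,\qquad\#\{u:w_u(t)\ge L^{-1/2}\}\le L^{-1/2}N .
\end{equation}

\medskip\noindent\textit{Step 4: Small changes of the field rarely change a decision.}
Fix $u$ and $s\ge\iota$, and condition on the clock of $u$. Let $s^-$ be her last ring before $s$, and put $\mathcal H=\mathcal F_{s^-}$. If there is no such ring, let $\mathcal H$ be generated by her own initial data. Call a variable \emph{predictable} if it is $\mathcal H$-measurable given her clock. Any function of her path on $[0,s)$ is predictable.

Let $\Delta_u$ be predictable, with $\|\Delta\|\le C_T$. Let $Y_u=k^{-1/2}\sum_{v\sim u}Y_{v\to u}$, where $Y_{v\to u}$ is centered, bounded by $C_T$, and determined by the branch of $v$. Suppose that $\Var Y_u\le y^2+o(1)$, with $y\le C_T$. We claim that
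\begin{equation}\label{e:flip}
\E\big[(y+|Y_u|)\,1\{|\hat h_u(s)-\theta_u|\le|\Delta_u|\}\big]\le Cy\,w_u(s)|\Delta_u|_2+o(1).
\end{equation}
If $\Delta^0_u$ is also predictable and $|\Delta^0_u|\le\Lambda\alpha\le1$, we further claim that
\begin{equation}\label{e:flip2}
\Pb\big(|\hat h_u(s)+\Delta^0_u-\theta_u|\le|\Delta_u|\big)\le Cw_u(s)|\Delta_u|_2+(\Lambda\alpha)^2+o(1).
\end{equation}

Write $g_u(s)=X_1+X_2$ and $Y_u=Y_1+Y_2$, where $X_1,Y_1$ are the conditional expectations given $\mathcal H$. The pair $(X_1,Y_1)$ is a normalized sum of $k$ independent bounded vectors. Given $\mathcal H$, so is $(X_2,Y_2)$. Its conditional covariance is an average of $k$ independent bounded matrices, and is therefore within $o(1)$ of its mean.

Put $\vartheta^2=\E X_2^2$. Outside a vanishing fraction of vertices, $c_1/2\le\Var g_u(s)\le1$, and \eqref{e:noise} gives $\vartheta^2\ge c_1\min\{1,s-s^-\}$. If there is no ring, then $\vartheta^2=\Var g_u(s)$. Discard the clocks with $s-s^-<\delta_0$, and let $\delta_0\to0$ after $k\to\infty$. By the central limit theorem, at a cost of $o(1)$ we may compute as if both pairs were Gaussian and the second were independent of $\mathcal H$.

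Let $x=z(s)+G_u(s)-\theta_u+X_1$. We have $\E[|Y_2|\mid X_2]\le y(1+|X_2|/\vartheta)$. The density of $X_2$ at a point $x'$, multiplied by $1+|x'|/\vartheta$, is at most $C/(\vartheta+|x'|)$ and has bounded integral. Treating the cases $|\Delta_u|\le|x|/2$ and $|\Delta_u|>|x|/2$ separately, we obtain
\[
\E\big[(y+|Y_u|)1\{|x+X_2|\le|\Delta_u|\}\mid\mathcal H\big]\le C|\Delta_u|\,\Xi,\qquad\Xi=\frac{y+|Y_1|}{\vartheta+|x|}.
\]

Given the clock, $\E\Xi^2\le Cy^2w_u(s)^2/\vartheta$. If $\vartheta^2\ge c_1/4$, this follows from $1/(1+|x|)\le(1+|X_1|)w_u(s)$. Otherwise $\Var X_1\ge c_1/4$. The density of $X_1$ at $x'$, weighted by $\E[(y+|Y_1|)^2\mid X_1=x']$, is then at most $Cy^2e^{-x'^2/4}$, and integration gives the same bound.

The mean of $1/\vartheta$ over the clock is bounded, because $(s-s^-)^{-1/2}$ is integrable. The Cauchy--Schwarz inequality now proves \eqref{e:flip}.

For \eqref{e:flip2}, take $Y_u=0$ and $y=1$. A ring within time $(\Lambda\alpha)^2$ before $s$ has probability at most $(\Lambda\alpha)^2$. Without such a ring, $|\Delta^0_u|\le C\vartheta$, so replacing $x$ by $x+\Delta^0_u$ changes $\Xi$ by a bounded factor.

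\medskip\noindent\textit{Step 5: Identifying the echo.}
Put
\[
d_u=\eps_u\big(\sgn(h_u-\theta_u)-\sgn(\hat h_u-\theta_u)\big),\qquad b'(t)=\beta(t)-[\kappa(\sigma-m)]_t .
\]
For $s\ge\iota$, the central limit theorem gives $\E\sgn(\hat h-\theta)=\Psi_s(z+G-\theta)+o(1)$. Conditioning on the last ring before $t$, we obtain
\begin{equation}\label{e:m}
m(t)-\hat m(t)=[1_{s\ge\iota}\,\E d]_t+O(\iota e^{-t})+o(1).
\end{equation}

To estimate $b'$, we use the symmetry of the edges. Fix $t$ and let $y=\|b'(t)\|$. Put $\psi_u=b'_u(t)-\E b'_u(t)$ if $(Jp)_u\le\sqrt k\av p+1$, and $\psi_u=0$ otherwise. This is a centered function of the path of $u$, bounded by $C_T$. By \eqref{e:Jp} and $\E b=0$, we have $\psi=b'(t)+o(1)$.

Let $\psi_{u\to v}$ be the same function evaluated at the path $\sigma_{u\to v}$. Set
\[
Y_{u\to v}=\psi_{u\to v}-\E\psi_{u\to v},\qquad Y_v=k^{-1/2}\sum_{u\sim v}Y_{u\to v}.
\]
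Since $Y_{u\to v}$ is independent of $\sigma_{v\to u}$, at time $t$ we have
\[
\E[\psi_u(\sigma_v-\sigma_{v\to u})]-\E[Y_{u\to v}\sigma_v]=\E[(\psi_u-Y_{u\to v})(\sigma_v-\sigma_{v\to u})].
\]
The second factor on the right vanishes outside $P_{v\to u}$. The first is at most $C_T(1_{P_{u\to v}}+p_u)$ in modulus. The right side is thus at most $C_Tp_up_v$ in modulus. Summing over directed edges and using \eqref{e:Jp} gives
\begin{equation}\label{e:dual}
\av{\E\,\psi\,b(t)}=\av{\E\,Y\sigma(t)}+o(1).
\end{equation}

The variable $Y_v$ is centered and independent of the clock and initial strategy of $v$. Hence $\E\,Y\sigma(t)=[\eps\,\E\,Y\sgn(h-\theta)]_t$. By \eqref{e:mix} and \eqref{e:p},
\[
\Var Y_v=y^2+o(1),\qquad\Cov(Y_v,g_v(s))=\av{\E\,\psi\,\sigma(s)}+o(1).
\]
The central limit theorem and Gaussian integration by parts give, for $s\ge\iota$,
\[
\av{\eps\,\E\,Y\sgn(\hat h(s)-\theta)}=\kappa(s)\av{\E\,\psi\,\sigma(s)}+o(1).
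\]
After integration in $s$, this cancels the contribution of $[\kappa(\sigma-m)]_t$ to the left side of \eqref{e:dual}. What remains is
\begin{equation}\label{e:b}
y^2\le\big[1_{s\ge\iota}\av{\E|Yd|}\big]_t+C\iota e^{-t}y+o(1).
\end{equation}

\medskip\noindent\textit{Step 6: Forgetting the start.}
Let $a_u(t)$ equal $(J_0(m-\hat m)(t))_u$ if this has modulus at most $k^{1/8}$, and zero otherwise. By (A2), the truncation affects a vanishing fraction of vertices. Equations \eqref{e:dec} and \eqref{e:tap} give $h=\hat h+\Delta^0+\Delta'$, where
\[
\Delta^0(t)=\alpha e^{-t-1/2}\eps+[\kappa\sigma]_t,\qquad\Delta'(t)=a(t)+b'(t)+[\kappa(\hat m-m-\bar\mu)]_t .
\]
The identity holds up to an error that tends to zero in probability at a uniformly chosen vertex. Such an error is absorbed in Step 4 by adding an arbitrarily small constant to $|\Delta_u|$. Both $\Delta^0$ and $\Delta'$ are predictable. Put
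\[
r(t)=\alpha+[\,|\kappa|\,]_t,\qquad\mathcal N(t)=\|w^{1/2}\Delta'(t)\|,\qquad D(t)=\|w^{1/2}(\Delta^0+\Delta')(t)\| .
\]
Then $|\Delta^0|\le r\le\Lambda\alpha$ and $D\le\lambda r+\mathcal N$. For the rest of the proof, we omit additive $o(1)$ terms.

For $s\ge\iota$, \eqref{e:flip} gives $\E|d_u|\le Cw_u|\Delta^0_u+\Delta'_u|_2$. With \eqref{e:w} and the Cauchy--Schwarz inequality, it also gives $\av{\E|d|}\le C\lambda D$ and $\av{\E|Yd|}\le Cy\lambda D$. Hence \eqref{e:m} and \eqref{e:b} yield
\begin{equation}\label{e:two}
\|m(t)-\hat m(t)\|\le C[D]_t+C\iota e^{-t},\qquad\|b'(t)\|\le C\lambda[D]_t+C\iota e^{-t}.
\end{equation}

To estimate $a$, let $\phi=w(t)a(t)$, so that $\|w^{1/2}a(t)\|^2=\av{\phi\,J_0(m-\hat m)(t)}$. In \eqref{e:m}, we may replace $1_{s\ge\iota}\E d$ by a function $\tilde d$ with $|\tilde d|\le2$ and $\|w^{-1/2}\tilde d(s)\|\le CD(s)$.

Split $\phi$ according to whether $w(t)\ge L^{-1/2}$, and split $\tilde d(s)$ according to whether $w(s)\ge L^{-1/2}$. The three pairings that involve a small weight gain a factor $L^{-1/4}$, and we bound them by (A2). In the fourth, both supports are small by \eqref{e:w}. We apply (A3) after dividing each function by its norm plus $k^{-1/8}$. Altogether,
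\[
|\av{\phi\,J_0\tilde d(s)}|\le CL^{-1/5}\|w^{1/2}a(t)\|\,D(s),
\]
and so
\begin{equation}\label{e:a}
\|w^{1/2}a(t)\|\le CL^{-1/5}[D]_t+C\iota e^{-t}.
\end{equation}

The last term of $\Delta'$ has norm at most $\Lambda\alpha[\,\|m-\hat m\|\,]_t+\Lambda\alpha^2$. Take $\alpha$ so small that $\Lambda\alpha\le L^{-1/5}$. Then \eqref{e:two} and \eqref{e:a} give
\[
\mathcal N(t)\le CL^{-1/5}\int_0^te^{-3(t-s)/4}\big(\lambda r(s)+\mathcal N(s)\big)\,ds+C\iota e^{-3t/4}+\Lambda\alpha^2 .
\]
For large $L$, the coefficient $CL^{-1/5}$ is at most $1/4$. Gr\"onwall's inequality gives
\begin{equation}\label{e:gron}
\mathcal N(t)\le CL^{-1/5}\lambda\int_0^te^{-(t-s)/2}r(s)\,ds+C\iota e^{-t/2}+\Lambda\alpha^2 .
\end{equation}

We use this twice. Inserting $r\le\Lambda\alpha$ first gives
\begin{equation}\label{e:crude}
\|m(t)-\hat m(t)\|+\av{\E|d(t)|}\le\Lambda\alpha+C\iota e^{-t/2}.
\end{equation}
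Since $\mathbf EG_u^2=\av{\hat m^2}-\bar\mu^2$, the total variance $\max\{\varrho,c_1\}+\mathbf EG_u^2$ is $1+O(\Lambda\alpha+\iota e^{-t/2})$. Now $G_u$ is asymptotically Gaussian and independent of the type of $u$. By the definition of $f$,
\begin{align}
\kappa(t)&=\alpha f'(z(t))+O\big(\Lambda\alpha^2+\Lambda\iota e^{-t/2}\big),\label{e:kappa}\\
\av{\eps\,\E\sgn(\hat h(t)-\theta)}&=\alpha f(z(t))+O\big(\Lambda\alpha^2+\Lambda\iota e^{-t/2}\big).\label{e:zero}
\end{align}
As $|f'(z)|\le2$, we get the sharper bound $r(t)\le3\alpha+\Lambda\alpha^2+\Lambda\iota e^{-t/2}$. Inserting it into \eqref{e:gron} gives
\begin{equation}\label{e:fine}
\mathcal N(t)\le CL^{-1/5}\lambda\alpha+\Lambda\big(\alpha^2+\iota e^{-t/4}\big).
\end{equation}

\medskip\noindent\textit{Step 7: The force exerted by the echo.}
We may assume $t\ge\iota$, since the proposition is otherwise trivial. Let $\hat\sigma_u(s)=\eps_u\sgn(\hat h_u(s^-)-\theta_u)$ after the first ring of $u$. Before that ring, let $\hat\sigma_u(s)$ be a fair sign, included in the initial data of $u$, that differs from $\sigma_u(0)$ with probability at most $\alpha+\iota$. Put
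\[
\hat\Delta=\alpha e^{-t-1/2}\eps+[\kappa\hat\sigma]_t ,
\]
which is predictable. By \eqref{e:crude}, $\av{\Pb(\sigma(s)\ne\hat\sigma(s))}\le\Lambda\alpha+C\iota e^{-s/2}$. Hence $\|\Delta^0-\hat\Delta\|\le\Lambda(\alpha^{3/2}+\iota e^{-t/4})$. By \eqref{e:flip2}, \eqref{e:w} and \eqref{e:fine},
\begin{equation}\label{e:B}
\mathcal B(t)=\av{\eps\,\E\sgn(\hat h(t)+\hat\Delta-\theta)}+O\big(\alpha L^{-6/5}\log L+\Lambda\alpha^{3/2}+\Lambda\iota e^{-t/4}\big).
\end{equation}

Given the clock and initial data of $u$, the sign in \eqref{e:B} is determined by finitely many comparisons of single values of $\hat h_u-\theta_u$ with constants. The corresponding values of $g_u$ have variances bounded below as in \eqref{e:noise}. By the multivariate central limit theorem, we may replace $g_u$ by a Gaussian process with covariance $\av{\Cov(\sigma(s),\sigma(t))}$. The conditional expectation of the sign is then Lipschitz in $\theta_u$ and $G_u$. So (A1) and the central limit theorem also allow us to replace $G_u$ by a Gaussian process.

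We may therefore assume that the type, the clock, $\hat\sigma(0)$ and $\hat h$ are independent, and that $\hat h$ is Gaussian with mean $z$. Let $\varsigma(s,t)^2=\Var(\hat h(t)-\hat h(s))$. It satisfies \eqref{e:vs} by \eqref{e:noise2}, and $\E\sgn(\hat h(t)-\hat h(s))=\chi(s,t)$.

It remains to compute the mean of
\[
I(\theta)=\eps\big(\sgn(\hat h(t)+\hat\Delta-\theta)-\sgn(\hat h(t)-\theta)\big),
\]
which vanishes unless $|\theta-\hat h(t)|\le r(t)$. Making $\eps$ a fair sign independent of $\theta$ changes the mean by $O(\Lambda\alpha^2)$. Extending the $\theta$-integral from $[-2L,2L]$ to $\mathbb R$ changes it by $O(r(t)L^{-3})$.

Let $\Gamma$ be the value of $\eps\hat\Delta$ at $\theta=\hat h(t)$. For $|\theta-\hat h(t)|\le r(t)$,
\[
|\eps\hat\Delta-\Gamma|\le\Gamma':=2\big[\,|\kappa(s)|\,1\{|\hat h(s^-)-\hat h(t)|\le r(t)\}\big]_t ,
\]
where the indicator is zero before the first ring. By \eqref{e:vs}, $\E\Gamma'\le\Lambda\alpha^2$. The expression $I(\theta)$ is nondecreasing in $\eps\hat\Delta$. If $\eps\hat\Delta$ were constant in $\theta$, its integral would be twice that constant. Hence $|\int I(\theta)\,d\theta-2\Gamma|\le2\Gamma'$.

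Finally, $s^-$ has density $e^{-(s-s')}$ at $s'\in(0,s)$, and the initial sign has mean zero. Exchanging the order of integration gives
\[
\E\Gamma=\alpha e^{-t-1/2}-\int_0^te^{-(t-s)}\chi(s,t)\int_s^t\kappa(s')\,ds'\,ds .
\]
Thus $\E I=\E\Gamma/(2L)+O(\Lambda\alpha^2+r(t)L^{-3})$. Combine this with \eqref{e:kappa}, \eqref{e:zero} and \eqref{e:B}, using $|f'+S|\le L^{-1/2}$ and $|2Lf-F|\le2/L$. After multiplication by $2L/\alpha$, the error is at most
\[
CL^{-1/5}\log L+\Lambda\big(\alpha^{1/2}+\iota\alpha^{-1}e^{-t/4}\big).
\]
This proves the proposition for large $L$. \qed

\subsection{Proof of Proposition~\ref{p:osc}}
All statements concern times before $t_*$. We take $L$ so large that every $O(\eta)$ below is smaller than $\gamma/8$.

By \eqref{e:pert}, the jumps of $z$ are at most $L^{-3}$. We use the following consequence of \eqref{e:pert}, and its mirror image. Suppose that, during some period, $\mathcal D\ge\gamma/4$ whenever $z$ lies in a given interval of length at least $4L^{-3}$. Then, during that period, $z$ cannot cross the interval downward and cannot remain in it for a time $\eta$.

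The last two terms of \eqref{e:drift} total at most $2$ in modulus, since $R(s,t)\le t-s$. Also $F\le-3$ on $[L+2/L,\infty)$. Hence $|z|\le L+3/L$. Define the zones
\[
\mathcal Z_\pm=\pm[L-2L^{-1/2},\,L+3/L].
\]
If $z(s)$ and $z(t)$ lie in the same zone, then $|\chi(s,t)|\le CL^{-1/2}\min\{1,t-s\}^{-1/2}$. All such $s$ together contribute $O(\eta)$ to \eqref{e:drift}. If $z(t)-z(s)\ge L/4$, then $\chi(s,t)=1-O(\eta)$.

We construct the times $t_j$ inductively. For $t\ge t_j$, the total weight of the memory from before $t_j$ is
\begin{equation}\label{e:Hj}
H_j(t)=e^{-t-1/2}+\int_0^{t_j}e^{-(t-s)}R(s,t)\,ds
=e^{-(t-t_j)}\big(H_j(t_j)+(1-e^{-t_j})R(t_j,t)\big).
\end{equation}
Put $H_{-1}=0$. We describe an even $j$. An odd $j$ is symmetric, because for $j\ge1$ the term $e^{-t-1/2}$ is counted in $H_{j-1}$ and only its modulus is used.

The induction hypothesis is that $H_j(t_j)\ge e^{-7}$ and, if $j\ge1$, that
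\begin{itemize}
\item $t_j-t_{j-1}\ge2$;
\item $z\in\mathcal Z_-$ on $[t_{j-1}+\eta,t_j)$, and $z$ leaves $\mathcal Z_-$ at $t_j$;
\item $H_{j-1}(t)\le4\gamma$ for $t\ge t_j$.
\end{itemize}
It holds for $j=0$, because $H_0(0)=e^{-1/2}$.

Since $4\gamma\le e^{-7}/4$ and $e^{-2}\le1/4$, comparing the two terms of \eqref{e:Hj} from time $t_j$ onward gives $H_{j-1}\le H_j/4$. Let $K(t)$ be the sum of $e^{-t-1/2}$ and the contribution of $[0,t_j]$ to the integral in \eqref{e:drift}. Then
\begin{equation}\label{e:K}
-4\gamma-O(\eta)\le K\le H_j,\qquad\text{and}\qquad K\ge H_j-2H_{j-1}-O(\eta)\ge\tfrac12H_j-O(\eta)\quad\text{if }z\ge-L/2 .
\end{equation}

\textit{Crossing.} During $[t_j,t_j+\eta]$, the times after $t_j$ contribute $O(\eta)$ to \eqref{e:drift}. By \eqref{e:F} and \eqref{e:K},
\begin{align*}
\mathcal D&\ge6\gamma-4\gamma-O(\eta)&&\text{if }z\in[-L+L^{-1/2},-L/2],\\
\mathcal D&\ge-6\gamma+\tfrac12e^{-7}-O(\eta)&&\text{if }z\in[-L/2,L+2L^{-2}].
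\end{align*}
Both bounds exceed $\gamma$. Since $z(t_j)\ge-L+2L^{-1/2}$, the path reaches $L+2L^{-2}$ by time $t_j+\eta$.

\textit{Holding.} Let $s_j$ be the first time after $t_j$ at which $H_j=4\gamma$. By \eqref{e:Hj},
\[
e^{-7-s}\le H_j(t_j+s)\le(2+s)e^{-s},
\]
so $2.5\le s_j-t_j\le13$. As long as $z$ remains in $\mathcal Z_+$, we have $\mathcal D=F(z)+K+O(\eta)$. Before $s_j$, this is at least $-\gamma+2\gamma-O(\eta)$ for $z\in[L+L^{-2},L+2L^{-2}]$. Hence $z\ge L+L^{-2}$ and $S(z)=1$ on $[t_j+\eta,s_j]$.

\textit{Release.} For $t\ge s_j$ we have $R(t_j,t)\ge2$, so \eqref{e:Hj} gives $\dot H_j\le-H_j/2$. Thus $H_j\le4\gamma$ from $s_j$ onward, and $H_j\le\gamma/2$ from $s_j+4.5$ onward. If $z$ has not left $\mathcal Z_+$ by then, $\mathcal D\le-\gamma/2+O(\eta)$ until it does. So $z$ leaves $\mathcal Z_+$ at a time $t_{j+1}\in[s_j,s_j+5]$.

For $s\in[s_j-2,s_j-1]$, we have $R(s,t_{j+1})\ge1$ and $t_{j+1}-s\le7$. Therefore $H_{j+1}(t_{j+1})\ge e^{-7}$, which completes the induction. \qed

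\subsection{Proof of Theorem~\ref{t:main}}
Fix a large $L$, the function $\nu$ of Lemma~\ref{l:nu}, and the constant $\Lambda\ge1$ of Proposition~\ref{p:memory}. Choose the other parameters in this order:
\begin{enumerate}
\item $\alpha$, as in Definition~\ref{d:pop}, with $\Lambda\alpha^{1/2}\le1/L$;
\item an integer $T\ge41$ with $\Lambda\alpha^{-1}e^{-T/4}\le1/L$;
\item $k_0$ so that, for $k\ge k_0$, the $o(1)$ in Proposition~\ref{p:memory} is eventually below $1/L$, and $M:=\alpha\sqrt k/(2L)\ge L^2$;
\item $\delta\le\min\{c_0,L^{-4}\}$ so that changing the path $z$ by at most $\delta$ changes $\mathcal D$ by at most $1/L$.
\end{enumerate}
The last choice is possible by \eqref{e:vs} and the uniform continuity of $F$ and $S$.

By Lemma~\ref{l:adm} and local convergence, every subsequence of the random typed networks has a further subsequence that is almost surely eventually admissible. The exponent $c$ in Lemma~\ref{l:link} does not depend on the sequence. It therefore suffices to consider a fixed admissible sequence and large $N$.

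Apply Lemma~\ref{l:link} at time zero, with the prepared start. Apply it also at every integer time $1\le n\le e^{cN/2}$, with the current state as the start. By the Markov property, all these approximations hold simultaneously with probability at least $1-2e^{-cN/2}$. We work on this event. Let $t_*$ be the first time at which $|z^N|>L+1$ or some $q^N_{U,\omega}<2c_0$, capped at $e^{cN/2}$.

For $t<t_*$, use the tree dynamics started at $n=\max\{0,\lfloor t\rfloor-T\}$. They satisfy \eqref{e:H} up to time $t-n$, and either $\iota=0$ or $t-n\ge T$. By \eqref{e:exact} and Proposition~\ref{p:memory}, at that time
\[
\dot z=M\big(\mathcal D+O(L^{-1/6})\big).
\]
Replacing $z$ by $z^N$ in $\mathcal D$ costs at most $1/L$. If $n>0$, extend the memory integral back to time zero, with $\varsigma=1$ there, and replace $e^{-(t-n)-1/2}$ by $e^{-t-1/2}$. This costs $O(Te^{-T})=O(1/L)$.

A time interval of length at most one involves at most two values of $n$, and $4\delta\le L^{-3}$. Hence $z^N$ satisfies \eqref{e:pert} on $[0,t_*)$. Moreover, $\av{m^*}\to0$ by (A1) and the symmetry of $\eps$, so $|z^N(0)|\le L^{-3}$.

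Proposition~\ref{p:osc} now applies. It gives $|z^N|\le L+3/L$ before $t_*$. It also shows that, for each $\omega=\pm1$, every interval of length $40$ before $t_*$ contains a unit interval on which $\omega z^N\ge L$.

It remains to bound $q^N$ from below. For $t\le40$, \eqref{e:exact} gives $q_{U,\omega}(t)\ge e^{-40}q_{U,\omega}(0)\ge e^{-40}/40$. For $40<t<t_*$, use the tree dynamics started at $\lfloor t\rfloor-40$. On a unit interval within $[t-40,t]$, they satisfy $\omega z\ge L-1$. The thresholds in $U$ make up a proportion tending to $1/16$, and $\|h-z\|\le4$. The source term for $q_{U,\omega}$ in \eqref{e:exact} is therefore at least $1/17$ on that interval.

In both cases $q^N_{U,\omega}(t)\ge e^{-44}-\delta\ge3c_0$. A single ring changes $z^N$ and $q^N_{U,\omega}$ by at most $2\sqrt k/N$, so neither stopping condition can occur. Thus $t_*=e^{cN/2}$. Since $x^N=1/2+z^N/(2\sqrt k)$, the theorem follows with $c/3$ in place of $c$. \qed

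\subsection{Proof of Corollary~\ref{c:girth}}
Let $x(t)$ be the probability that a given vertex plays $\A$ at time $t$ on the $k$-regular tree, with independent types and the prepared start. As in the proof of Lemma~\ref{l:link}, $\sigma_u(t)$ is determined by the data in a ball of bounded radius, outside an event of arbitrarily small probability.

On any sequence of $k$-regular graphs converging locally to the tree, the mean of $x^N(t)$ therefore tends to $x(t)$ and its variance tends to zero. A time grid makes the convergence uniform on bounded intervals. This applies to graphs of growing girth and to random regular graphs. On the latter, Theorem~\ref{t:main} gives the stated oscillation on each fixed interval of length $40$, and the inequality passes to the limit $x$. \qed

\end{document}
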